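\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Large Deviations Driven by a Single Particle\\ on Sparse Directed Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ noiseless particles with degree-normalized, bounded Lipschitz interactions on a directed Erd\H{o}s--R\'enyi graph whose mean degree is of order $d$, where $1\le d=o(N)$. We ask whether the large deviations of the empirical measure can detect a change in the initial condition of one particle. They can, and the effect is governed by the iterated logarithms $L_1=\log N$, $L_2=\log\log N,\ldots$. We prove a Large Deviation Principle at each speed $Na$ for which $a\to\infty$, $d/a$ has a finite limit, and every $L_k/a$ has a limit in $[0,\infty]$. We apply it to linear consensus dynamics with one dissenting particle. There the rate function at speed $Nd$, with $d\to\infty$, changes whenever $d$ crosses one of the $L_k$. The probability that the mean at a fixed time reaches a level $b$ is $\exp(-\Theta(N(d+L_k)))$ when $b$ lies in the $k$th of an explicit sequence of intervals, and we find the constant when $d=o(L_k)$. If $d$ diverges more slowly than every $L_k$, the rate at speed $Nd$ falls from infinity to zero around time $\log^*N-\log^*d$, with a Gaussian profile.
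\end{abstract}

\section{Interacting Particle Systems with One Outlier}

In a mean-field system with Lipschitz interactions, moving the initial condition of one particle moves the empirical measure by $O(1/N)$ on bounded time intervals. No Large Deviation Principle (LDP) can notice such a change. We ask whether this remains true on a sparse random graph, for particles that feel no noise and respond to the average of their inputs.

The large deviations of this model were first considered by MacLaurin \cite{M}, for initial conditions that vary continuously around a ring and a mean degree $d$ that diverges arbitrarily slowly. The rate function stated there does not depend on how fast $d$ diverges. A distinctive feature of the model, also pointed out in \cite{M}, is that a particle can lose almost all of its inputs at a cost of order $d$, after which the few remaining inputs have full strength. (By the cost of an event we mean minus the logarithm of its probability.) This suggests that one exceptional particle, which we call the outlier, might steer the network through a chain of relays.

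We show that it can, and we compute the cost. The following heuristic explains the answer. Connecting a particle to the outlier costs about $L_1=\log N$, so a budget of $Nd$ pays for about $Nd/L_1$ relays. Connecting a particle to any one of these relays costs only about $L_2=\log\log N$, so the same budget pays for $Nd/L_2$ relays of the second generation, and so on. A positive fraction of the network can therefore be brought within $k$ steps of the outlier when $L_k=O(d)$, and not otherwise. Each step delays the signal, so the number $k$ can be seen in the trajectories. Theorem \ref{thm:LDP} turns this picture into a full LDP. It includes the critical windows $d\asymp L_k$, and the higher speeds $NL_k\gg Nd$, which are present even when $d$ is bounded.

There are several related lines of work. For interacting diffusions on graphs of diverging mean degree, the LDP holds at speed $N$ and agrees with that of the averaged system \cite{CDG,OR}. For bounded mean degree there is a theory at speed $N$ based on local convergence \cite{BC,BOPR,RY}. Noiseless systems on dense graphs are treated at speed $N^2$ by Dupuis and Medvedev \cite{DM}. Chaintron and Diez \cite{CD} give a general framework for network interactions, which does not cover sparse Erd\H{o}s--R\'enyi graphs. We are not aware of an earlier LDP for such systems that depends on the initial state of one particle, or that has the speeds and thresholds found here. Infinitely many transitions, of a different origin, occur for upper tails of induced four-cycles \cite{CA}. Iterated logarithms are known to appear in the enumeration of trees of bounded depth \cite{PPPS}, and our chains of relays resemble the layered spanning trees of Angel, Flaxman and Wilson \cite{AFW}.

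Like \cite{M}, we follow Tanaka \cite{T} in writing the empirical measure of the trajectories as the image of a measure built from the data. The nested empirical measure of \cite{M} records one generation of inputs. We continue the nesting indefinitely, and mark the outlier wherever it occurs. Infinitely nested spaces are standard in game theory \cite{MZ}, in the theory of probabilistic transition systems \cite{BW}, from which we take the metric, and in graph limits \cite{GR}. Our rate function has two parts. The first is the one-vertex cost computed in \cite{M}, evaluated on the larger space. The second counts the edges that lead towards the outlier, and is the subject of this paper. Our proofs do not use the theorems of \cite{M}; see Remark \ref{rem:onelevel}.

Section 2 defines the model and states the results. Section 3 proves the LDP, and Section 4 proves the results on consensus dynamics. The nested space and the push-forward map are constructed in Section 5, which is independent of Sections 3 and 4.

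\subsection{Notation}

The particles are indexed by $I_N=\{0,\ldots,N-1\}$. The ring is $\Sc=\R/\mathbb Z$, with distance $|\theta-\eta|$. We put $L_0=N$ and $L_k=\log L_{k-1}$, and $\log^*N$ is the least $k$ with $L_k\le1$. For a metric space $X$, the set $\cP(X)$ of Borel probability measures carries the weak topology. When $X$ is compact, this topology is metrized by the Wasserstein-1 distance $W$. We write $\alpha(\phi)=\int\phi\,d\alpha$, and we use the convention $0\cdot\infty=\infty\cdot0=0$.

For $\alpha\in\cP(X)$ and a finite nonzero measure $\sigma$, let $\Ent(\alpha|\sigma)=\alpha(\log\frac{d\alpha}{d\sigma})$ if $\alpha\ll\sigma$, and $\Ent(\alpha|\sigma)=\infty$ otherwise. It does not increase when both measures are pushed forward by the same map. For compact $X$, the Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ} states that
\begin{equation}\label{eq:DV}
\Ent(\alpha|\sigma)=\sup_{\phi\in C(X)}\{\alpha(\phi)-\log\sigma(e^\phi)\}.
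\end{equation}
Random variables $Y_N$ satisfy an LDP with speed $s_N$ and good rate function $J$ if $J$ has compact level sets and, for closed $F$ and open $O$,
\[
\limsup_{N\to\infty} s_N^{-1}\log\PP(Y_N\in F)\le-\inf_FJ,\qquad
\liminf_{N\to\infty} s_N^{-1}\log\PP(Y_N\in O)\ge-\inf_OJ.
\]

\section{Statement of Problem and Main Results}

Particle $i$ has position $\theta^i=i/N\in\Sc$. Fix a continuous function $\cC:\Sc^2\to[C_-,C_+]\subset(0,\infty)$, and let $d=d_N$ satisfy
\[
1\le d=o(N).
\]
For ordered pairs $i\ne j$, the connections $w^{ij}\in\{0,1\}$ are independent, with
\[
\PP(w^{ij}=1)=\frac dN\,\cC(\theta^i,\theta^j).
\]
As in \cite{M}, $w^{ii}=1$. We call $j$ an input of $i$ if $w^{ij}=1$, and write $\kappa^i=\sum_jw^{ij}$. The states $u^i(t)\in\R^p$ solve
\begin{equation}\label{eq:dyn}
\frac{du^i}{dt}=G(u^i)+\frac1{\kappa^i}\sum_{j\in I_N}w^{ij}f(u^i,u^j),
\qquad u^0(0)=z,\qquad u^i(0)=U(\theta^i)\quad(i\ne0).
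\end{equation}
Here $G$ and $f$ are bounded and Lipschitz, $U:\Sc\to\R^p$ is continuous, and $z\in\R^p$ is arbitrary. Particle $0$ is the outlier, and it is exceptional only in its initial condition. The case $z=U(0)$ is the Erd\H{o}s--R\'enyi model of \cite{M}. For fixed $T>0$ we study
\[
\hat\mu^N_T=\frac1N\sum_{i\in I_N}\delta_{u^i_{[0,T]}}\in\cP\big(C([0,T],\R^p)\big).
\]

We first attach a \emph{type} to each particle. The outlier has a special type $\star$. The type of any other particle consists of its position and the distribution of the types of its inputs. The next theorem makes sense of this circular description.

\begin{theorem}\label{thm:Psi}
(i) There are a compact metric space $(\T,\varrho)$ of diameter $1$, a point $\star\in\T$, and a bijection $x\mapsto(\theta_x,\alpha_x)$ from $\T\setminus\{\star\}$ onto $\Sc\times\cP(\T)$, such that for $x,y\ne\star$,
\begin{equation}\label{eq:metric}
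\varrho(\star,x)=1,\qquad \varrho(x,y)=\tfrac12|\theta_x-\theta_y|+\tfrac12W(\alpha_x,\alpha_y).
\end{equation}
We identify $x$ with $(\theta_x,\alpha_x)$, and put $\theta_\star=0$.

(ii) For every realization of the graph there are unique $x^i\in\T$ such that
\[
x^0=\star,\qquad x^i=\Big(\theta^i,\frac1{\kappa^i}\sum_jw^{ij}\delta_{x^j}\Big)\quad(i\neq0).
\]

(iii) Put $\nu^N=N^{-1}\sum_i\delta_{x^i}$ and $\gamma^N=(\kappa^0)^{-1}\sum_jw^{0j}\delta_{x^j}$. There is a continuous map $\Psi:\cP(\T)^2\to\cP(C([0,T],\R^p))$, independent of $N$ and of the graph, such that $\hat\mu^N_T=\Psi(\nu^N,\gamma^N)$.
\end{theorem}

The measure $\gamma^N$ describes the inputs of the outlier. It has to be recorded, because the trajectory of the outlier can affect the whole network. We now define the ingredients of the rate function.

\medskip\noindent\emph{Depth.} Let $B_0=\{\star\}$ and $B_k=\{\star\}\cup\{x\neq\star:\alpha_x(B_{k-1})>0\}$. By induction these sets are open and increasing. The depth of $x$ is $h(x)=\inf\{k:x\in B_k\}\in\{0,1,\ldots,\infty\}$. For $x\ne\star$, the measure $\alpha_x$ is carried by $\{h\ge h(x)-1\}$. In the graph, $h(x^i)$ is the length of the shortest chain of inputs leading from $i$ back to the outlier.

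\medskip\noindent\emph{Edges towards the outlier.} A \emph{list} for $x\ne\star$ is a finite sequence $y_1,\ldots,y_q\in\T$, with at most one entry equal to $\star$, such that
\begin{equation}\label{eq:list}
\alpha_x=\frac1{q+1}\Big(\delta_x+\sum_{l=1}^q\delta_{y_l}\Big).
\end{equation}
Let $k\ge1$. For $x\in B_k\setminus\{\star\}$, define $m_k(x)$ to be the least number of entries in $B_{k-1}$ that a list for $x$ can have, with $m_k(x)=\infty$ if $x$ has no list. This number is at least $1$. For all other $x$, put $m_k(x)=0$.

\medskip\noindent\emph{Constraints.} Let $\A$ be the largest closed subset of $\T$ such that $m_1(x)\le1$ and $\alpha_x(\A)=1$ for all $x\in\A\setminus\{\star\}$. Let $\mathbb G$ be the set of $\gamma\in\cP(\A)$ such that either $\gamma(\{\star\})=0$, or $\gamma=(q+1)^{-1}(\delta_\star+\sum_{l=1}^q\delta_{y_l})$ for some $q\ge0$ and $y_l\ne\star$. These conditions express the fact that there is only one outlier. Define
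\[
\D=\big\{(\nu,\gamma):\ \nu(\A\setminus\{\star\})=1,\ \ \theta_x\text{ is uniform on $\Sc$ under }\nu,\ \ \gamma\in\mathbb G\big\}.
\]

\medskip\noindent\emph{Bulk cost.} For $x\ne\star$ and $\nu\in\cP(\T)$, let
\[
\sigma_{x,\nu}(dy)=\cC(\theta_x,\theta_y)\,\nu(dy),\qquad
\ell(x,\nu)=\sigma_{x,\nu}(\T)-\exp\big(-\Ent(\alpha_x|\sigma_{x,\nu})\big)\in[0,C_+].
\]
This is the function $I_\theta$ of \cite[Theorem 2.3]{M}, with types in place of positions and with $\nu$ itself as the reference measure.

\begin{theorem}\label{thm:LDP}
Let $a=a_N\to\infty$, and suppose that
\begin{equation}\label{eq:limits}
d/a\to\beta\in[0,\infty),\qquad L_k/a\to\lambda_k\in[0,\infty]\quad\text{for each }k\ge1.
\end{equation}
(i) The pair $(\nu^N,\gamma^N)$ satisfies an LDP with speed $Na$ and good rate function
\begin{equation}\label{eq:J}
J(\nu,\gamma)=\int\Big(\beta\,\ell(x,\nu)+\sum_{k\ge1}\lambda_k\,m_k(x)\Big)\nu(dx)\quad\text{on }\D,\qquad J=\infty\quad\text{off }\D.
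\end{equation}
(ii) The measure $\hat\mu^N_T$ satisfies an LDP with speed $Na$ and good rate function
\[
H(\mu)=\inf\{J(\nu,\gamma):\Psi(\nu,\gamma)=\mu\}.
\]
(iii) If $z\in U(\Sc)$, then $H$ does not depend on the sequence $(\lambda_k)$.
\end{theorem}

The theorem also holds, with the same proof, along any subsequence on which \eqref{eq:limits} holds. Such subsequences exist whenever $a\to\infty$ and $d=O(a)$. We write
\[
K=\inf\{k\ge1:\lambda_k<\infty\}\in\{1,2,\ldots,\infty\}.
\]
Then $\lambda_k=\infty$ for $k<K$ and $\lambda_k=0$ for $k>K$. Thus a positive density of particles of depth less than $K$ is forbidden. A particle of depth $K$ pays $\lambda_K$ for each input of depth $K-1$, and deeper particles pay only the bulk cost.

\subsection{Consensus Dynamics with One Dissenter}

By Theorem \ref{thm:LDP}(iii), the trajectories show no trace of the hierarchy unless the outlier starts outside the range of $U$. We now show that the simplest example in which it does so exhibits every level. Take
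\begin{equation}\label{eq:cons}
\frac{du^i}{dt}=\frac1{\kappa^i}\sum_jw^{ij}(u^j-u^i),\qquad u^0(0)=1,\qquad u^i(0)=0\quad(i\ne0).
\end{equation}
The states stay in $[0,1]$, so this is a case of \eqref{eq:dyn} once $f(u,v)=v-u$ is truncated at $\pm1$. Write $\bar u^N(t)=N^{-1}\sum_iu^i(t)$.

Let $E_0,E_1,\ldots$ be independent exponential variables of mean one. Put $\tau_0=0$ and
\[
\tau_k=2E_1+E_2+\cdots+E_k,\qquad b_k(t)=\PP(\tau_k\le t).
\]
The numbers $b_k(T)$ decrease strictly to $0$. For $k\ge1$ define
\[
c_{k,0}=b_{k+1}(T),\qquad c_{k,n}=\PP\big(\tau_{k-1}+(1+1/n)E_k\le T\big)\quad(n\ge1),
\]
\[
\Gamma_k(b)=\inf\Big\{\sum_nn\,r_n:\ \sum_nr_nc_{k,n}\ge b\Big\}.
\]
The infimum is over finitely supported probability vectors $(r_n)$, indexed by $n\in\{0,1\}$ if $k=1$ and by $n\ge0$ if $k\ge2$.

\begin{theorem}\label{thm:speeds}
Consider \eqref{eq:cons}, with $T>0$ fixed.

(i) Let $k\ge1$ and $b_{k+1}(T)<b<b_k(T)$. Then
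\[
\frac{-\log\PP(\bar u^N(T)\ge b)}{N(d+L_k)}
\]
is bounded away from $0$ and $\infty$ for large $N$. If $d=o(L_k)$, it converges to $\Gamma_k(b)$.

(ii) Let $a=d\to\infty$ and assume \eqref{eq:limits}. Then
\[
\sup\Big\{\int u(T)\,\mu(du):H(\mu)<\infty\Big\}=b_K(T),
\]
where $b_\infty=0$. Distinct sequences $(\lambda_k)$ give distinct rate functions $H$.
\end{theorem}

For example, suppose that $d$ is constant, or that $d=\log^*N$. Then the single random variable $\bar u^N(T)$ has deviations at infinitely many speeds. The speed is $N\log N$ for levels between $b_2(T)$ and $b_1(T)$, it is $N\log\log N$ between $b_3(T)$ and $b_2(T)$, and so on.

If $d$ diverges more slowly than every $L_k$, then part (ii) says that the outlier cannot move the mean in bounded time at a cost of order $Nd$. Our last theorem determines how long it needs. Define
\[
k_N=\min\{k:L_k\le d\}=\log^*N-\log^*d+O(1),
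\]
and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:logstar}
Consider \eqref{eq:cons}, and suppose that $d\to\infty$ and $k_N\to\infty$. For $\xi\in\R$ and $b\in(0,1)$,
\[
\lim_{N\to\infty}\frac1{Nd}\log\PP\Big(\bar u^N\big(k_N+\xi\sqrt{k_N}\big)\ge b\Big)=
\begin{cases}-\infty&\text{if }b>\Phi(\xi),\\ 0&\text{if }b<\Phi(\xi).\end{cases}
\]
\end{theorem}

\begin{remark}
These results need the graph to be directed. Let $P_t$ be the transition kernel of the walk that jumps at rate one to a uniformly chosen input, so that $u^i(t)=P_t(i,0)$ in \eqref{eq:cons}. On an undirected graph, reversibility gives $P_t(i,0)=\kappa^0P_t(0,i)/\kappa^i$, and hence $\bar u^N(t)\le\kappa^0/N$. The probability of ever reaching a level $b>0$ is then at most $2^N(C_+d/N)^{bN-1}$, so relays cannot reduce the cost below the order $N\log(N/d)$.
\end{remark}

\section{Proof of Theorem \ref{thm:LDP}}

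We start with the topological properties of the objects in \eqref{eq:J}.

\begin{lemma}\label{lem:top}
Each $m_k$ is lower semicontinuous, and $\A$ is well defined and contains every $x^i$. Each point outside $\D$ has a neighborhood that, for large $N$, contains no possible value of $(\nu^N,\gamma^N)$.
\end{lemma}

\begin{proof}
Let $x_n\to x$ with $m_k(x_n)\le m<\infty$. To show that $m_k(x)\le m$, we may assume $x\in B_k\setminus\{\star\}$. Since $B_{k-1}$ is open, $\liminf\alpha_{x_n}(B_{k-1})>0$. So for large $n$, the type $x_n$ has a list with at most $m$ entries in $B_{k-1}$. Its length $q_n$ is bounded, because $\alpha_{x_n}(B_{k-1})\le(m+1)/(q_n+1)$. Along a subsequence the length is constant and the entries converge. The limits satisfy \eqref{eq:list}. At most one of them is $\star$ and at most $m$ are in $B_{k-1}$, because $\{\star\}$ and $B_{k-1}$ are open. Hence $m_k(x)\le m$.

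The sets $\A_0=\{m_1\le1\}$ and $\A_{r+1}=\{\star\}\cup\{x\in\A_0\setminus\{\star\}:\alpha_x(\A_r)=1\}$ are therefore closed and decreasing. Their intersection has the property required of $\A$, and contains every closed set with that property. For $i\ne0$, the types of the inputs of $i$ other than $i$ form a list for $x^i$. So $\{x^i:i\in I_N\}$ is such a set, and $\gamma^N\in\mathbb G$.

The set $\mathbb G$ is closed. Indeed, if $\gamma_n\to\gamma$ with $\gamma_n\in\mathbb G$ and $\gamma(\{\star\})>0$, then $\gamma_n(\{\star\})=1/(q_n+1)$ is eventually constant, and we can again take limits of the entries. Finally, $\nu^N(\A\setminus\{\star\})=1-1/N$ and the positions are equidistributed. So every limit point of possible values of $(\nu^N,\gamma^N)$, as $N\to\infty$, lies in $\D$.
\end{proof}

\subsection{The upper bound}

Let $S_k=\{i:h(x^i)\le k\}$. For $S\subset I_N$, let $Z(S)=\sum_{j\in S}\sum_{i\ne j}w^{ij}$. The next estimate is the source of the iterated logarithms.

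\begin{lemma}\label{lem:layers}
Let $C=C_++2$. If $A\ge\max(d,9)$ and $L_k>0$, then
\[
\PP\big(|S_k|>NA/L_k\big)\le k\exp(CN-NA/2).
\]
\end{lemma}

\begin{proof}
We have $|S_0|=1\le NA/L_0$. On the event in question there is therefore an $l\in\{1,\ldots,k\}$ with $|S_{l-1}|\le NA/L_{l-1}$ and $|S_l|>NA/L_l$. This forces $L_l>A$. Since $A\ge4\log A$, the number $s=L_l-2\log A$ lies in $[L_l/2,N]$. Each particle of $S_l\setminus\{0\}$ has an input in $S_{l-1}$ other than itself, so $Z(S_{l-1})\ge NA/L_l-1$.

For a deterministic set $S$ with $|S|\le NA/L_{l-1}$,
\begin{equation}\label{eq:small}
d\,|S|\,e^s\le d\,\frac{NA}{L_{l-1}}\,\frac{L_{l-1}}{A^2}\le N.
\end{equation}
Hence $\mathbb E\,e^{sZ(S)}\le\exp(C_+d|S|e^s)\le e^{C_+N}$, and
\[
\PP\big(Z(S)\ge NA/L_l-1\big)\le\exp(C_+N+N-NA/2).
\]
Sum this over at most $2^N$ sets $S$ and at most $k$ values of $l$.
\end{proof}

\begin{lemma}\label{lem:upper}
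If $M<J(\nu,\gamma)$, then $(\nu,\gamma)$ has an open neighborhood $O$ such that
\[
\limsup_{N\to\infty}(Na)^{-1}\log\PP\big((\nu^N,\gamma^N)\in O\big)\le-M.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:top} we may assume $(\nu,\gamma)\in\D$. Suppose first that $\nu(B_k)>0$ for some $1\le k<K$. The condition $\nu'(B_k)>\nu(B_k)/2$ defines an open neighborhood. Put $A=\sqrt{aL_k}$, so that $A/L_k\to0$ and $A/a\to\infty$. Lemma \ref{lem:layers} shows that the limit superior for this neighborhood is $-\infty$.

In the remaining case,
\begin{equation}\label{eq:JK}
J(\nu,\gamma)=\beta\int\ell(x,\nu)\,\nu(dx)+\lambda_K\,\nu(m_K),
\end{equation}
where the last term is absent if $K=\infty$. We bound both terms with one exponential inequality.

\emph{Test functions.} Adding constants to $\phi$ in \eqref{eq:DV} gives
\[
e^{-\Ent(\alpha|\sigma)}=\inf\{\sigma(e^\phi):\phi\in C(\T),\ \alpha(\phi)>0\}.
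\]
Let $\phi_1=0,\phi_2,\phi_3,\ldots$ be dense in $C(\T)$, and define the jointly continuous functions
\[
\Lambda_r(\theta,\nu')=\int\cC(\theta,\theta_y)\big(1-e^{\phi_r(y)}\big)\,\nu'(dy).
\]
Put $\ell_n(\star)=0$, and for $x\ne\star$ put
\begin{equation}\label{eq:elln}
\ell_n(x)=\max\big\{\Lambda_r(\theta_x,\nu):\ r\le n,\text{ and either }r=1\text{ or }\alpha_x(\phi_r)>0\big\}.
\end{equation}
These functions are nonnegative and lower semicontinuous, and they increase to $\ell(\cdot,\nu)$ off $\star$.

Fix $n$ and $\epsilon>0$. For $i\ne0$, let $r(i)$ attain the maximum in \eqref{eq:elln} at $x^i$, and put $r(0)=1$. For $\eta>0$, define the random array
\[
\psi^{ij}=\eta\big\lceil\phi_{r(i)}(x^j)/\eta\big\rceil .
\]
It is uniformly bounded. It takes only $e^{O(N)}$ values, since it is determined by the $N$ indices $r(i)$ and the $nN$ rounded values of $\phi_r(x^j)$. For each $i$ we have $\sum_jw^{ij}\phi_{r(i)}(x^j)\ge0$, whatever the value of $\kappa^i$. Therefore
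\begin{equation}\label{eq:positive}
\sum_{i,j}w^{ij}\psi^{ij}\ge0.
\end{equation}
If $\eta$ and $O$ are small enough, then on the event $(\nu^N,\gamma^N)\in O$,
\begin{equation}\label{eq:Q}
Q(\psi):=\frac1{N^2}\sum_{i,j}\cC(\theta^i,\theta^j)\big(1-e^{\psi^{ij}}\big)
\ge\frac1N\sum_i\Lambda_{r(i)}(\theta^i,\nu^N)-\epsilon
\ge\nu^N(\ell_n)-2\epsilon\ge\nu(\ell_n)-3\epsilon.
\end{equation}

\emph{Edges towards the outlier.} Suppose that $K<\infty$ and $\lambda_K>0$, and fix a real number $\zeta<\nu(m_K)$. By Lemma \ref{lem:top}, after shrinking $O$, the set $S=S_{K-1}$ satisfies
\begin{equation}\label{eq:Z}
Z(S)\ge\sum_im_K(x^i)\ge\zeta N
\end{equation}
on the event $(\nu^N,\gamma^N)\in O$. Put $A=a^2$ and $s=L_K-2\log A$, so that $s/a\to\lambda_K$. By Lemma \ref{lem:layers} and the computation \eqref{eq:small}, we have $d|S|e^s\le N$ outside an event of probability at most $K\exp(CN-Na^2/2)$. This is negligible at speed $Na$. If instead $K=\infty$ or $\lambda_K=0$, take $S=\emptyset$ and $s=\zeta=0$.

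\emph{Union bound.} Now fix a deterministic value of $(\psi,S)$ with $d|S|e^s\le N$. Markov's inequality and $1+t\le e^t$ give
\begin{align*}
\PP\Big(\sum_{i,j}w^{ij}\psi^{ij}\ge0,\ Z(S)\ge\zeta N\Big)
&\le\exp\Big(-s\zeta N+\sum_i\psi^{ii}+\frac dN\sum_{i\ne j}\cC(\theta^i,\theta^j)\big(e^{\psi^{ij}+s\mathbf 1_S(j)}-1\big)\Big)\\
&\le\exp\big(-s\zeta N-Nd\,Q(\psi)+O(N)\big).
\end{align*}
Sum over the $e^{O(N)}$ such values that satisfy $Q(\psi)\ge\nu(\ell_n)-3\epsilon$. Since $a\to\infty$, it follows from \eqref{eq:positive}--\eqref{eq:Z} that the limit superior in the lemma is at most $-\beta(\nu(\ell_n)-3\epsilon)-\zeta\lim(s/a)$. By \eqref{eq:JK} and monotone convergence, this is at most $-M$ for suitable $n$, $\epsilon$ and $\zeta$.
\end{proof}

\subsection{The lower bound}

To produce a given $\nu$ we must also supply the relays. They have types to which $\nu$ gives no mass. They must be few enough to cost $o(Na)$ in total, and numerous enough for the next generation to find them.

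\begin{lemma}\label{lem:lower}
If $J(\nu,\gamma)<\infty$ and $O$ is a neighborhood of $(\nu,\gamma)$, then
\[
\liminf_{N\to\infty}(Na)^{-1}\log\PP\big((\nu^N,\gamma^N)\in O\big)\ge-J(\nu,\gamma).
\]
\end{lemma}

\begin{proof}
We have $h\ge K$ almost surely under $\nu$, and \eqref{eq:JK} holds. Write $g=\beta\ell(\cdot,\nu)+\lambda_Km_K$, where $\lambda_Km_K$ means $0$ if $K=\infty$. In this proof we put $\alpha_\star=\gamma$.

\emph{Step 1: cells.} Fix a small $\epsilon>0$ and divide $\Sc$ into finitely many arcs of positive length at most $\epsilon$. Partition $\A$ into finitely many nonempty Borel cells of diameter at most $\epsilon$, one of which is $\{\star\}$. We require that the positions in each cell lie in one arc. We also require that $\min(h,K+1)$ is constant on each cell if $K<\infty$, and that $\mathbf 1\{h=\infty\}$ is constant on each cell if $K=\infty$.

Call a cell $c$ \emph{visible} if $\nu(c)>0$, and \emph{hidden} otherwise. Choose a representative $x_c\in c$. In a visible cell, choose it so that $g(x_c)$ is at most the $\nu$-average of $g$ over $c$. Then
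\begin{equation}\label{eq:reps}
\sum_{c\text{ visible}}\nu(c)g(x_c)\le J(\nu,\gamma).
\end{equation}
Write $p_c(c')=\alpha_{x_c}(c')$.

\emph{Step 2: population sizes.} Give each cell a rarity $R_c$. For visible cells $R_c=1$, and $R_{\{\star\}}=N$. For the other hidden cells,
\[
R_c=\begin{cases}
L_{\min(h(x_c),K)}&\text{if }K<\infty,\\
L_1&\text{if }K=\infty\text{ and }h(x_c)<\infty,\\
a&\text{if }K=\infty\text{ and }h(x_c)=\infty.
\end{cases}
\]
These last rarities diverge, and are at most $L_1$ for large $N$. Recall that $\alpha_x$ is carried by $\{h\ge h(x)-1\}$, and that $L_{K+1}=o(a)$ if $K<\infty$. It follows that, whenever $p_c(c')>0$ and $N$ is large:
\begin{itemize}
\item[(a)] if $c$ is hidden, then $\log R_{c'}\le R_c$;
\item[(b)] if $c$ is visible, then $\log R_{c'}=o(a)$, unless $K<\infty$, $h(x_c)=K$ and $h(x_{c'})=K-1$, in which case $\log R_{c'}=L_K$.
\end{itemize}
Label each particle $i$ deterministically by a cell $c(i)$, as follows. Only particle $0$ has the label $\{\star\}$. Every other particle is labelled by a cell lying over its own arc. A hidden cell labels $\lfloor N/R_c\rfloor$ particles, and a visible cell labels $(\nu(c)+o(1))N$ particles. This is possible because the hidden cells use $o(N)$ particles, and the masses of the cells over an arc add up to its length.

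\emph{Step 3: the cost of one particle.} Call particle $i$ \emph{good} if the empirical distribution of the labels of its inputs, itself included, is within $\epsilon$ of $p_{c(i)}$ in total variation. These events are independent, since they depend on different rows of $(w^{ij})$.

Write $\cC_{cc'}=\cC(\theta_{x_c},\theta_{x_{c'}})$, $\sigma_c(c')=\cC_{cc'}\nu(c')$ and $|\sigma_c|=\sum_{c'}\sigma_c(c')$. Let $\omega=\omega(\epsilon)$ be the largest change in $\log\cC$ when each argument moves by at most $\epsilon$, so that $\omega\to0$ as $\epsilon\to0$. Fix $i$ with label $c$, and let $n_{c'}$ be the number of other particles with label $c'$. Given integers $0\le q_{c'}\le n_{c'}$, the probability that $i$ has, besides itself, exactly $q_{c'}$ inputs with each label $c'$ is at least
\begin{equation}\label{eq:row}
\exp\big(-d\,(e^\omega|\sigma_c|+o(1))\big)\prod_{c'}\binom{n_{c'}}{q_{c'}}\Big(\frac{e^{-\omega}\cC_{cc'}\,d}N\Big)^{q_{c'}}.
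\end{equation}
Here we used $d=o(N)$. We choose the $q_{c'}$ in one of two ways.

\emph{Bounded degree.} There are integers $q_{c'}$, independent of $N$ and vanishing where $p_c$ does, which make $i$ good and use the outlier at most once. If $p_c(\{\star\})=0$, take $q_{c'}=\lfloor Mp_c(c')\rfloor$ with $M$ large. If $p_c(\{\star\})>0$, count the entries in each cell of a list for $x_c$, which exists because $x_c\in\A$. For $c=\{\star\}$, use the entries $y_l$ in the definition of $\mathbb G$ in place of this list. When $c$ is visible, $h(x_c)=K<\infty$ and $\lambda_K>0$, we always use a list attaining $m_K(x_c)$, which is finite by \eqref{eq:reps}.

Since $d\ge1$, \eqref{eq:row} shows that the cost of making $i$ good is at most
\[
d\,(e^\omega|\sigma_c|+o(1))+\sum_{c'}q_{c'}\log R_{c'}+O(1).
\]
For hidden $c$ this is $O(d+R_c)$, by (a). For visible $c$, by (b), it is at most
\[
a\big(\beta\,\sigma_{x_c,\nu}(\T)+\lambda_Km_K(x_c)+O(\omega)+o(1)\big).
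\]
Here and below the constant in $O(\omega)$ depends only on $\beta$ and $C_+$. If $\beta=0$ or $\Ent(\alpha_{x_c}|\sigma_{x_c,\nu})=\infty$, the last bound equals
\begin{equation}\label{eq:visible}
a\big(g(x_c)+O(\omega)+o(1)\big).
\end{equation}

\emph{Degree of order $d$.} It remains to treat visible $c$ with $\beta>0$ and $\Ent(\alpha_{x_c}|\sigma_{x_c,\nu})<\infty$. Then $d\to\infty$, and $p_c$ charges only visible cells. Put $\rho=\exp(-\Ent(p_c|\sigma_c))$. Passing to the partition does not increase entropy, so
\[
\exp\big(-\Ent(\alpha_{x_c}|\sigma_{x_c,\nu})-\omega\big)\le\rho\le C_+.
\]
The choice $q_{c'}=\lfloor d\rho\,p_c(c')\rfloor$ makes $i$ good for large $N$. By Stirling's formula, the logarithm of \eqref{eq:row} is
\[
d\Big(-e^\omega|\sigma_c|+\sum_{c':\,p_c(c')>0}\rho\,p_c(c')\Big[1+\log\frac{e^{-\omega}\sigma_c(c')}{\rho\,p_c(c')}\Big]+o(1)\Big)
=d\big(-e^\omega|\sigma_c|+(1-\omega)\rho+o(1)\big).
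\]
This is at least $-d(\ell(x_c,\nu)+O(\omega)+o(1))$, so the cost is again at most \eqref{eq:visible}.

\emph{Step 4: all particles together.} The particles with hidden labels cost at most
\[
\sum_{c\text{ hidden}}\frac N{R_c}\,O(d+R_c)=o(Nd)+O(N)=o(Na).
\]
By independence, \eqref{eq:reps} and \eqref{eq:visible}, all particles are good with probability at least
\[
\exp\big(-Na\,(J(\nu,\gamma)+O(\omega)+o(1))\big).
\]
On this event, let $\Delta=\max_i\varrho(x^i,x_{c(i)})$. For each $i$, replace the types of its inputs by the representatives of their labels, then use goodness, and then use the bound on the diameters of the cells. This gives
\[
W\Big(\frac1{\kappa^i}\sum_jw^{ij}\delta_{x^j},\ \alpha_{x_{c(i)}}\Big)\le\Delta+2\epsilon.
\]
By \eqref{eq:metric}, $\Delta\le\frac12\epsilon+\frac12(\Delta+2\epsilon)$, and so $\Delta\le3\epsilon$. Hence $W(\gamma^N,\gamma)\le5\epsilon$ and $W(\nu^N,\nu)\le4\epsilon+o(1)$. The lemma follows on letting $\epsilon\to0$.
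\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
Since $\cP(\T)^2$ is compact, Lemma \ref{lem:upper} gives the upper bound for closed sets. Lemma \ref{lem:lower} gives the lower bound for open sets. Together they show that $J\ge M$ on the neighborhood in Lemma \ref{lem:upper}. So $J$ is lower semicontinuous, and hence good. This proves (i). Part (ii) follows from Theorem \ref{thm:Psi} and the contraction principle \cite[Theorem 4.2.1]{DZ}.

For (iii), suppose that $z=U(\eta)$, and let $(\nu,\gamma)\in\D$. We replace the outlier by ordinary particles at position $\eta$. By \eqref{eq:metric} and the Banach fixed point theorem, there is a continuous map $\pi:\T\to\T$ with
\[
\pi(\star)=(\eta,\gamma\circ\pi^{-1}),\qquad\pi(x)=(\theta_x,\alpha_x\circ\pi^{-1})\quad(x\ne\star).
\]
Its range is closed, omits $\star$, and carries $\alpha_y$ for each of its points $y$. So the range lies in $\A\cap\{h=\infty\}$, and $(\nu',\gamma')=(\nu\circ\pi^{-1},\gamma\circ\pi^{-1})$ belongs to $\D$. Uniqueness for equation \eqref{eq:v} below gives $v^{\gamma'}_{\pi(x)}=v^\gamma_x$, and hence $\Psi(\nu',\gamma')=\Psi(\nu,\gamma)$. For $x\ne\star$ we have $\sigma_{\pi(x),\nu'}=\sigma_{x,\nu}\circ\pi^{-1}$, so $\ell(\pi(x),\nu')\le\ell(x,\nu)$. Every $m_k$ vanishes on the range of $\pi$. Therefore $H(\mu)$ is the infimum of $\beta\int\ell(x,\nu)\,\nu(dx)$ over $\D\cap\Psi^{-1}(\mu)$, which does not involve $(\lambda_k)$.
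\end{proof}

\section{Proof of Theorems \ref{thm:speeds} and \ref{thm:logstar}}

The measure $\Psi(\nu,\gamma)$ is the law under $\nu$ of a trajectory $v_x=v_x^\gamma$, defined in \eqref{eq:v}. For the consensus dynamics, $v$ takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:mild}
v_x(t)=\int_0^te^{s-t}\int v_y(s)\,\alpha_x(dy)\,ds\qquad(x\ne\star).
\end{equation}
The function $\bar v(\nu,\gamma)=\int v^\gamma_x(T)\,\nu(dx)$ is continuous, and $\bar u^N(T)=\bar v(\nu^N,\gamma^N)$.

The function $\Gamma_k$ is convex and nondecreasing. The supremum of the allowed $c_{k,n}$ is $b_k(T)$. Hence $\Gamma_k$ is finite and continuous below $b_k(T)$, and
\[
\Gamma_k(b)\ge\frac{b-b_{k+1}(T)}{b_k(T)-b_{k+1}(T)}.
\]

\begin{lemma}\label{lem:bound}
Let $k\ge1$ and $\gamma\in\mathbb G$, and let $x\in\A$ satisfy $h(x)\ge k$. Then $v_x(t)\le b_k(t)$ for all $t\ge0$, and $\Gamma_k(v_x(T))\le m_k(x)$.
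\end{lemma}

\begin{proof}
Every $y\in\A\setminus\{\star\}$ has $\alpha_y(\{\star\})\le\frac12$. By \eqref{eq:mild}, the function $V=\sup_{y\in\A\setminus\{\star\}}v_y$ therefore satisfies
\[
V(t)\le\int_0^te^{s-t}\,\tfrac12(1+V(s))\,ds.
\]
The function $b_1(t)=1-e^{-t/2}$ satisfies this with equality, so $V\le b_1$ by Gronwall's inequality. The first claim now follows by induction from \eqref{eq:mild}, since $b_{k+1}(t)=\int_0^te^{s-t}b_k(s)\,ds$ for $k\ge1$.

We turn to the second claim. If $h(x)>k$, then $v_x(T)\le c_{k,0}$ and both sides vanish. If $h(x)=k=1$, then $v_x(T)\le c_{1,1}$ and $m_1(x)=1$. It remains to consider $h(x)=k\ge2$ with $m=m_k(x)<\infty$. Take a list attaining $m$, and let $n$ be its length. It has $m$ entries of depth $k-1$ and $n-m$ entries of depth at least $k$. Thus
\[
\frac{dv_x}{dt}\le\frac n{n+1}\Big(\frac mn\,b_{k-1}+\Big(1-\frac mn\Big)b_k-v_x\Big).
\]
Integrating this inequality gives
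\[
v_x(T)\le\frac mn\,c_{k,n}+\Big(1-\frac mn\Big)\PP\big(\tau_k+(1+1/n)E_{k+1}\le T\big)\le\frac mn\,c_{k,n}+\Big(1-\frac mn\Big)c_{k,0}.
\]
The vector with $r_n=m/n$ and $r_0=1-m/n$ shows that $\Gamma_k(v_x(T))\le m$.
\end{proof}

\begin{lemma}\label{lem:attain}
If $\lambda_k<\infty$ and $b<b_k(T)$, then $\inf\{J:\bar v>b\}\le\beta C_++\lambda_k\Gamma_k(b)$.
\end{lemma}

\begin{proof}
Take $\gamma=\delta_\star$, so that $v_\star\equiv1$. By \eqref{eq:metric}, each of the following equations has a unique solution, which depends continuously on $\theta$:
\[
e_0=\star,\qquad e_1=\big(0,\tfrac12(\delta_{e_1}+\delta_\star)\big),\qquad e_{l+1}=(0,\delta_{e_l})\quad(l\ge1),
\]
\[
y_0(\theta)=(\theta,\delta_{e_k}),\qquad y_n(\theta)=\Big(\theta,\frac{\delta_{y_n(\theta)}+n\,\delta_{e_{k-1}}}{n+1}\Big)\quad(n\ge1).
\]
If $k=1$ we use only $n\le1$. All of these types belong to $\A$. Solving \eqref{eq:mild} gives $v_{e_l}=b_l$ and $v_{y_n(\theta)}(T)=c_{k,n}$. Also $h(y_n(\theta))\ge k$ and $m_k(y_n(\theta))\le n$. For a probability vector $r$ as in the definition of $\Gamma_k$, let $\nu=\sum_nr_n\int_\Sc\delta_{y_n(\theta)}\,d\theta$. Then $(\nu,\delta_\star)\in\D$. Since $\lambda_l=0$ for $l>k$,
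\[
\bar v(\nu,\delta_\star)=\sum_nr_nc_{k,n},\qquad J(\nu,\delta_\star)\le\beta C_++\lambda_k\sum_nn\,r_n.
\]
The lemma follows from the continuity of $\Gamma_k$ at $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speeds}]
(i) Put $a=d+L_k$. Every subsequence has a further subsequence on which \eqref{eq:limits} holds, with $\beta+\lambda_k=1$. By Theorem \ref{thm:LDP} and Lemma \ref{lem:attain}, the limit points of the ratio along such a subsequence lie between
\[
J_b=\min\{J:\bar v\ge b\}\qquad\text{and}\qquad\beta C_++\lambda_k\Gamma_k(b).
\]
So it suffices to show that $J_b>0$, and that $J_b\ge\Gamma_k(b)$ when $\beta=0$. Let $(\nu,\gamma)$ attain the minimum.

If $\beta=0$, then $\lambda_k=1$ and $K=k$. So $h\ge k$ almost surely under $\nu$. Lemma \ref{lem:bound} and Jensen's inequality give $J_b=\nu(m_k)\ge\Gamma_k(b)>0$.

Suppose that $\beta>0$ and $J_b=0$. Then $\ell(x,\nu)=0$, and in particular $\alpha_x\ll\nu$, for $\nu$-almost every $x$. Starting from $\nu(B_0)=0$, induction gives $\nu(B_l)=0$ for all $l$. Lemma \ref{lem:bound} then gives $\bar v(\nu,\gamma)=0$, a contradiction.

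(ii) If $J(\nu,\gamma)<\infty$, then $h\ge K$ almost surely under $\nu$. The formula for the supremum therefore follows from Lemmas \ref{lem:bound} and \ref{lem:attain}. It shows that $H$ determines $K$. Now consider two sequences with the same finite $K$ and with $\lambda_K<\lambda_K'$, and denote their rate functions by $J,H$ and $J',H'$. Choose $\mu$ with $H'(\mu)<\infty$ and $\int u(T)\,\mu(du)>b_{K+1}(T)$, and let $(\nu,\gamma)$ attain $H'(\mu)$. By Lemma \ref{lem:bound}, $\nu(h=K)>0$, so $0<\nu(m_K)<\infty$. Hence $H(\mu)\le J(\nu,\gamma)<J'(\nu,\gamma)=H'(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logstar}]
Write $T_N=k_N+\xi\sqrt{k_N}$. Suppose first that $b>\Phi(\xi)$. Since $L_{k_N-2}>e^d$, Lemma \ref{lem:layers} with $A=d^2$ shows that $|S_{k_N-2}|\le Nd^2e^{-d}$, outside an event of probability at most $k_N\exp(CN-Nd^2/2)$. Outside that event, Lemma \ref{lem:bound} gives
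\[
\bar u^N(T_N)\le d^2e^{-d}+b_{k_N-1}(T_N).
\]
By the central limit theorem, the right side tends to $\Phi(\xi)<b$. As $k_N\le N$, the first case follows.

Now suppose that $b<\Phi(\xi)$, and put $k=k_N-1$. Then $L_k>d\ge L_{k+1}$. Since $L_{l-1}\ge2L_l$,
\begin{equation}\label{eq:geom}
\sum_{l=1}^k\frac1{L_l}\le\frac2d.
\end{equation}
Fix $\delta\in(0,\frac12)$. For large $N$ we can choose disjoint sets of particles $V_0,\ldots,V_{k+1}$ with
\[
V_0=\{0\},\qquad|V_l|=\lceil N/L_l^3\rceil\quad(1\le l\le k),\qquad|V_{k+1}|=\lceil\delta N\rceil.
\]
Put $q_1=q_{k+1}=1$, and $q_l=\lceil L_l\rceil$ for $2\le l\le k$. Then $q_l\le|V_{l-1}|$ for large $N$. Let $\delta'=\delta C_-/(4C_+)$. We impose the following conditions, which concern different rows and so are independent.
\begin{itemize}
\item The outlier has no input other than itself.
\item Each particle of $V_l$, for $1\le l\le k+1$, has exactly $q_l$ inputs other than itself, all in $V_{l-1}$.
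\item Each remaining particle has at least a fraction $\delta'$ of its inputs in $V_{k+1}$.
\end{itemize}
The first condition costs $O(d)$. For a particle of $V_l$, the second has probability at least
\[
e^{-2C_+d}\Big(\frac{C_-|V_{l-1}|}{q_lN}\Big)^{q_l}.
\]
Since $\log(N/|V_{l-1}|)\le3L_l$, it costs $O(L_l^2)$ if $l\le k$ and $O(d)$ if $l=k+1$, with constants independent of $l$ and $\delta$. By Chebyshev's inequality, each remaining particle meets the third condition with probability at least $\frac12$ for large $N$. By \eqref{eq:geom}, the total cost is $O(N)+O(\delta Nd)$.

Under these conditions, the walk that jumps at rate one to a uniformly chosen input is absorbed at $0$, and $u^i(t)$ is its probability of absorption by time $t$ when started from $i$. From any starting point, the absorption time is stochastically dominated by
\[
\frac{E_0}{\delta'}+\sum_{l=1}^{k+1}\Big(1+\frac1{q_l}\Big)E_l.
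\]
By \eqref{eq:geom}, this exceeds $E_1+\cdots+E_{k_N}$ by a nonnegative variable of bounded mean. Hence $\min_iu^i(T_N)\ge\Phi(\xi)-o(1)$, which exceeds $b$ for large $N$. The limit inferior in the theorem is therefore at least $-O(\delta)$, and we let $\delta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:Psi}}

\subsection{Construction of the space of types}

We adapt the standard construction of \cite{MZ,BW}. For a compact metric space $X$ of diameter at most $1$, let $F(X)=\{\star\}\sqcup(\Sc\times\cP(X))$, with the metric \eqref{eq:metric}. This is a compact metric space of diameter $1$. Let $\T_0$ be a point, let $\T_{r+1}=F(\T_r)$, and write $\varrho_r$ for the metric of $\T_r$. Define continuous maps $p_r:\T_{r+1}\to\T_r$ by taking $p_0$ constant and
\[
p_{r+1}(\star)=\star,\qquad p_{r+1}(\theta,\alpha)=(\theta,\alpha\circ p_r^{-1}).
\]
We claim that
\begin{equation}\label{eq:proj}
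0\le\varrho_{r+1}(x,y)-\varrho_r(p_rx,p_ry)\le2^{-r}.
\end{equation}
This is clear for $r=0$. Every coupling of two measures pushes forward to a coupling of their images. Conversely, by disintegration, every coupling of the images arises in this way. So if \eqref{eq:proj} holds for $r$, then pushing forward by $p_r$ lowers $W$ by an amount in $[0,2^{-r}]$. This gives \eqref{eq:proj} for $r+1$.

Let $\T$ be the projective limit of the spaces $\T_r$, which is compact. By \eqref{eq:proj}, the pseudometrics induced by the $\varrho_r$ increase uniformly to a metric $\varrho$ that generates its topology. Let $\star$ be the point whose coordinates for $r\ge1$ all equal $\star$. Any other point consists of a position and a consistent sequence of measures on the $\T_r$. By Kolmogorov's extension theorem, such sequences correspond bijectively to elements of $\cP(\T)$. The same coupling argument shows that $W$ on $\cP(\T)$ is the limit of the Wasserstein distances between the projections. So \eqref{eq:metric} passes to the limit, which proves (i).

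By \eqref{eq:metric}, the equations in (ii) ask for a fixed point of a map of $\T^N$ that contracts the maximum metric by a factor $\frac12$. This proves (ii).

\subsection{Construction of the push-forward map}

Given $\gamma\in\cP(\T)$, put $\alpha_\star=\gamma$, and consider
\begin{equation}\label{eq:v}
\frac{dv^\gamma_x}{dt}=G(v^\gamma_x)+\int f(v^\gamma_x,v^\gamma_y)\,\alpha_x(dy),\qquad
v^\gamma_\star(0)=z,\qquad v^\gamma_x(0)=U(\theta_x)\quad(x\ne\star).
\end{equation}
The map $(\gamma,x)\mapsto\alpha_x$ and the initial condition are continuous. So \eqref{eq:v} is an ordinary differential equation with a globally Lipschitz right side in the Banach space $C(\cP(\T)\times\T,\R^p)$. For fixed $\gamma$ the same is true in $C(\T,\R^p)$. In each space it has a unique solution for all times. Consequently $(\gamma,x)\mapsto v^\gamma_x\in C([0,T],\R^p)$ is uniformly continuous, and
\[
\Psi(\nu,\gamma)=\int\delta_{v^\gamma_x}\,\nu(dx)
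\]
is continuous. The functions $v^{\gamma^N}_{x^i}$ solve \eqref{eq:dyn}, so they equal the $u^i$. Hence $\hat\mu^N_T=\Psi(\nu^N,\gamma^N)$, which proves (iii). \hfill$\square$

\begin{remark}\label{rem:onelevel}
One level of nesting would not suffice, even without an outlier. Split the particles into four asymptotically equal classes $(s,r)\in\{0,1\}^2$. Start class $(s,r)$ at distinct points within $1/N$ of $s$, and run the consensus dynamics. In a first graph, let class $(s,r)$ take its inputs from all of class $(r,r)$. In a second graph, let it take them from all of class $(r,1-r)$. In both cases the nested empirical measure of \cite{M} converges to the uniform law on the four pairs $(s,\delta_r)$.

In the first graph, half of the limiting trajectories are constant. In the second none is, since $\dot u(0)=r-s$, and $\ddot u(0)=1-2r$ when $r=s$. So these two deterministic sequences satisfy the same LDP for the once-nested measure, but different LDPs for the trajectories. The transfer principle \cite[Theorem 2.2]{M} therefore does not hold as stated, and this is why we have proved Theorem \ref{thm:LDP} directly on $\T$.
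\end{remark}

\end{document}
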